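# Exact Stability Conditions for Remote State Estimation with Data-Dependent Scheduling over Multiple Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote estimation of $N$ independent linear Gaussian systems whose local Kalman estimates are forwarded by one gateway over $M<N$ on/off Markov fading channels. Liu, Quevedo, Johansson, Vucetic and Li gave the exact mean-square stability condition for schedules that depend only on packet ages and the previous channel state. We remove this restriction and obtain a necessary and sufficient condition for all causal schedules, including those that inspect the sensor data. We assume that the noise excites every mode, that both ends know the previous channel state, and that packets carry their sensor index. The earlier theorem is a special case. The new stability region is strictly larger unless the earlier threshold already equals the limit set by simultaneous outages of all channels. For three scalar systems and two independent memoryless channels with 10% loss, the threshold on the squared spectral radius rises from 10 to 80.

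## I. Introduction

### A. Motivation

A gateway that monitors many unstable processes over a few fading channels must decide, in every slot, which packet goes on which channel. This decision can itself inform the estimator.

Suppose that channel 1 carries the packet of sensor 1, while channel 2 carries the packet of sensor 2 or sensor 3 according to the sign of the estimation error of process 1. If only channel 2 is on, the estimator still learns one bit about process 1. No packet has been altered or duplicated.

Stability conditions derived for age-based schedules do not account for this information. We therefore ask: **for which processes and channels does any causal scheduling policy keep the mean-square estimation error bounded?**

### B. Related Works

**Data-blind scheduling.** Leong et al. [2] gave a sufficient stability condition for independent Markov channels. The single-sensor, single-channel problem was solved in [3]. The closest work is that of Liu et al. [1]. For correlated Markov channels, they showed that a stabilizing deterministic stationary policy, based on the ages and the previous channel state, exists exactly when
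$$\rho_{\max}^2\lambda_\infty<1. \tag{1}$$
Here $\rho_{\max}$ is the largest spectral radius of the processes, and $\lambda_\infty$ is defined through arbitrarily long matrix products. The result was extended to semi-Markov channels in [4], again for policies that do not see the data.

**Data-dependent scheduling.** Observation-driven scheduling of two sources was studied in [5], [6], where the aim is to minimize an estimation cost. Khojasteh et al. [7] quantified how the timing of events lowers the bit rate needed for control. The idea of signalling by reordering other users' packets is known as protocol coding, and its Shannon capacity was studied by Popovski et al. [8].

**Finite-rate channels.** Mean-square data-rate theorems are known for fixed rates [9] and for Markov rates [10]. Sahai and Mitter [11] characterized moment stabilization through anytime capacity regions. In our problem, the same transmission delivers a real-valued estimate of one process and a finite symbol about the others. These results therefore do not give an explicit condition for it.

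### C. Contributions

We use the model of [1], with the channel state and packet indices available to the estimator as specified in Section II. We classify policies by the number $D$ of assignments among which the data may choose in one slot. Thus $D=1$ contains the policies of [1], $D=2$ is a binary trigger, and the largest $D$ places no restriction on the policy.

1. For every $D$ we give a necessary and sufficient stability condition (Theorem 1). It covers vector processes with any Jordan structure, and it settles the boundary case.
2. For $D=1$ the condition is (1). The converse of [1] thus extends to history-dependent and randomized data-blind policies.
3. For every $D\ge2$ the stability region is strictly larger than (1), unless (1) already equals the limit set by total outages. For a fixed channel and bounded process dimensions, the region approaches that limit as $N$ and $D$ grow (Corollary 1).

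In general, stability is no longer decided by $\rho_{\max}$ alone. Several eigenvalues, possibly of different processes, matter jointly (Example 1). To our knowledge, no exact condition was known for $D\ge2$ with more than one channel.

The proofs use several existing ideas: estimation cycles [1], [3], adaptive quantization [9], list reduction with feedback [12], and the spectral theory of matrix families with independently chosen rows [13], [14].

*Notations:* $\rho(\cdot)$ is the spectral radius and $|\cdot|$ the Euclidean norm or the cardinality. $\|\cdot\|$ is the maximum norm or its induced matrix norm. Vector inequalities are entrywise, $\mathbb 1$ is an indicator, and logarithms are natural.

## II. System Model

Process $n\in\mathcal N=\{1,\dots,N\}$ obeys
$$\mathbf x_n(t+1)=\mathbf A_n\mathbf x_n(t)+\mathbf w_n(t),\qquad \mathbf y_n(t)=\mathbf C_n\mathbf x_n(t)+\mathbf z_n(t),$$
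with $\mathbf x_n(t)\in\mathbb R^{l_n}$. The noises are zero-mean i.i.d. Gaussian sequences, the initial states are Gaussian, and all of them are mutually independent. The covariance of $\mathbf w_n(t)$ is $\mathbf W_n$, and we assume that $(\mathbf A_n,\mathbf W_n^{1/2})$ is controllable. Let $\rho_{\max}=\max_n\rho(\mathbf A_n)$.

### A. Local Estimation

As in [1], each sensor runs a stable Kalman filter in steady state and passes its estimate $\mathbf x_n^s(t)$ to the gateway. The local error has constant covariance, and
$$\mathbf x_n^s(t+1)=\mathbf A_n\mathbf x_n^s(t)+\boldsymbol\eta_n(t+1). \tag{2}$$
The innovations $\boldsymbol\eta_n(t+1)$ are i.i.d., Gaussian and independent of the earlier estimates.

### B. Markov Channel

There are $M<N$ channels, indexed by $\mathcal M=\{1,\dots,M\}$. Their joint state $h(t)\in\{1,\dots,\bar M\}$ is an irreducible Markov chain with transition probabilities $p_{ij}$, independent of the processes.

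In state $j$, the channels in a set $\mathcal O_j\subseteq\mathcal M$ deliver their packets and the others drop them. A state, or a slot in that state, is *live* if $\mathcal O_j\ne\emptyset$. We assume that some state is live. In [1] the states are the on/off vectors themselves.

Total outages are described by
$$[\mathbf M_{\rm off}]_{ij}=p_{ij}\mathbb 1(\mathcal O_j=\emptyset),\qquad \lambda_{\rm off}=\rho(\mathbf M_{\rm off}).$$

**Assumption 1 (Previous Channel State).** At the start of slot $t\ge1$, the gateway and the estimator know $h(0),\dots,h(t-1)$ but not $h(t)$.

### C. Transmission Scheduling and Remote Estimation

**Assumption 2 (Packets).** The packet of sensor $n$ in slot $t$ consists of the index $n$ and the estimate $\mathbf x_n^s(t)$. Each channel carries at most one packet, and no packet is duplicated.

An *assignment* is a vector $\mathbf a\in\{0,1,\dots,N\}^M$ whose nonzero entries are distinct. The entry $a_m$ names the sensor on channel $m$, and $0$ means idle. Let $\mathcal A$ be the set of assignments.

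In state $j$ the estimator sees the *pattern* $\mathbf a[j]=(a_m)_{m\in\mathcal O_j}$, together with the delivered estimates. A pattern *misses* a set $\mathcal G\subseteq\mathcal N$ if none of its entries lies in $\mathcal G$. In particular, the empty pattern misses every set.

A *policy* chooses $\mathbf a(t)$ as a measurable function of the local estimates up to time $t$, the channel states up to time $t-1$, and possibly an independent random seed. The estimator's information $\mathcal F_t$ consists of the seed, those channel states, and everything received before slot $t$. It knows the policy and outputs any $\mathcal F_t$-measurable estimate $\hat{\mathbf x}(t)$ of the stacked state $\mathbf x(t)$.

**Definition 1 (Options).** A policy has *$D$ options* if, for every $t$, $\mathbf a(t)$ lies in an $\mathcal F_t$-measurable set of at most $D$ assignments.

The policies of [1] have one option. Every policy has $|\mathcal A|$ options.

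**Definition 2 (Average Mean-Square Stability).** The system is *stabilizable with $D$ options* if some policy with $D$ options and some estimator achieve
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathsf E|\mathbf x(t)-\hat{\mathbf x}(t)|^2<\infty .$$

## III. Key Results

### A. Stability Condition

For a nonempty $\mathcal G\subseteq\mathcal N$, let $l_{\mathcal G}=\sum_{n\in\mathcal G}l_n$. List the eigenvalue moduli of all $\mathbf A_n$, $n\in\mathcal G$, with multiplicity as $\mu_1\ge\dots\ge\mu_{l_{\mathcal G}}$. For real $s\in[1,l_{\mathcal G}]$, put
$$\alpha_{\mathcal G}(s)=\Big(\mu_1\cdots\mu_{\lfloor s\rfloor}\,\mu_{\lfloor s\rfloor+1}^{\,s-\lfloor s\rfloor}\Big)^{2/s},$$
omitting the last factor when $s$ is an integer. This interpolation is the one in Falconer's singular value function [15]. Note that $\alpha_{\mathcal G}(s)\le\rho_{\max}^2$.

Let $\mathcal Q_D$ be the compact set of distributions on $\mathcal A$ supported on at most $D$ assignments. For a distribution $Q$ on $\mathcal A$, write $Q(o|j)=Q\{\mathbf a:\mathbf a[j]=o\}$. For $\theta>0$ define
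$$F_j^{\mathcal G,\theta}(Q)=\sum_{o\text{ misses }\mathcal G}Q(o|j)^{1+\theta}.$$
This is a Rényi-type sum, as in guessing problems [16], restricted to the patterns that miss $\mathcal G$. It lies in $[0,1]$ and equals $1$ when $j$ is not live. Finally, with $g=|\mathcal G|$, let
$$\Lambda_{g,D}(\theta)=\min_{Q_1,\dots,Q_{\bar M}\in\mathcal Q_D}\ \rho\Big(\big[p_{ij}F_j^{\mathcal G,\theta}(Q_i)\big]_{i,j}\Big). \tag{3}$$
By symmetry, this depends on $\mathcal G$ only through $g$. It is nonincreasing in $g$, $D$ and $\theta$, and it lies in $[\lambda_{\rm off},1]$.

**Theorem 1.** *Consider the system of Section II under Assumptions 1 and 2, and let $1\le D\le|\mathcal A|$. It is stabilizable with $D$ options if and only if*
$$\alpha_{\mathcal G}(s)\,\Lambda_{|\mathcal G|,D}(2/s)<1\quad\text{for all nonempty }\mathcal G\subseteq\mathcal N\text{ and all }s\in[1,l_{\mathcal G}]. \tag{4}$$
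*If (4) holds, a deterministic policy suffices. If (4) fails, every policy with $D$ options and every estimator satisfy $\liminf_{t\to\infty}t^{-1}\mathsf E|\mathbf x(t)-\hat{\mathbf x}(t)|^2>0$.*

To interpret (4), consider a period in which no packet from $\mathcal G$ arrives. A pattern of probability $r$ shrinks the volume of the estimator's uncertainty by the factor $r$. In $s$ dimensions this shrinks the squared radius by $r^{2/s}$, while the dynamics expand it by $\alpha_{\mathcal G}(s)$.

**Remark 1 (Computations).** The inequality $\alpha\Lambda_{g,D}(\theta)<1$ holds exactly when some $\mathbf u>0$ satisfies
$$\alpha\min_{Q\in\mathcal Q_D}\sum_jp_{ij}u_jF_j^{\mathcal G,\theta}(Q)<u_i\quad\text{for all }i.$$
For $D=|\mathcal A|$ the inner problem is convex. If $g\ge M$, filling all channels from $\mathcal G$ gives $\Lambda_{g,D}=\lambda_{\rm off}$. Hence only sets with $|\mathcal G|\le\max\{1,M-1\}$ need to be tested.

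We next compare (4) with (1). For $\mathbf v\in\mathcal M^{\bar M}$, let $[\mathbf E(\mathbf v)]_{ij}=p_{ij}\mathbb 1(v_i\notin\mathcal O_j)$. The quantities of [1] are
$$\lambda_L=\min_{\mathbf v_1,\dots,\mathbf v_L}\rho\big(\mathbf E(\mathbf v_1)\cdots\mathbf E(\mathbf v_L)\big)^{1/L},\qquad\lambda_\infty=\inf_L\lambda_L .$$
Let $\mathbf v^\star$ attain $\lambda_1$. The following lemma, and the identity $\lambda_\infty=\lambda_1$ that it implies, are instances of known results [13], [14].

**Lemma 1.** *Let $\mathcal R$ be the set of square matrices whose $i$th row is chosen freely from a nonempty compact set $\mathcal R_i$ of nonnegative vectors. Let $\lambda=\min_{\mathbf E\in\mathcal R}\rho(\mathbf E)$. Then some $\mathbf u\ge0$, $\mathbf u\ne0$, satisfies $\mathbf E\mathbf u\ge\lambda\mathbf u$ for all $\mathbf E\in\mathcal R$.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *In the setting of Theorem 1:*

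*(a) We have $\lambda_\infty=\lambda_1$, and for $D=1$ condition (4) is (1).*

*(b) For every $D$, condition (1) is sufficient and $\rho_{\max}^2\lambda_{\rm off}<1$ is necessary.*

*(c) Suppose that $\lambda_{\rm off}<\lambda_\infty$, which forces $M\ge2$, and that $D\ge2$. Put*
$$\zeta=\min\{D,N-1\}^{-2/((M-1)\max_nl_n)},\qquad\lambda'=\rho\big((1-\zeta)\mathbf M_{\rm off}+\zeta\mathbf E(\mathbf v^\star)\big).$$
*Then $\rho_{\max}^2\lambda'<1$ is sufficient, and $\lambda'<\lambda_\infty$. For a fixed channel and bounded $l_n$, $\lambda'\to\lambda_{\rm off}$ as $\min\{D,N\}\to\infty$.*

*Proof.* (a) Lemma 1 gives $\mathbf E(\mathbf v_1)\cdots\mathbf E(\mathbf v_L)\mathbf u\ge\lambda_1^L\mathbf u$, so $\lambda_L\ge\lambda_1$ for all $L$. For a point mass $Q$, $F_j^{\mathcal G,\theta}(Q)$ is the indicator that its pattern misses $\mathcal G$. Leaving a sensor unscheduled only increases this indicator, so $\Lambda_{1,1}(\theta)=\lambda_1$. The left side of (4) is therefore at most $\rho_{\max}^2\lambda_1$. Equality holds when $\mathcal G$ is the most unstable process and $s=1$.

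(b) This follows from $\lambda_{\rm off}\le\Lambda_{g,D}(\theta)\le\lambda_1$.

(c) Let $K=\min\{D,N-1\}\ge2$. In state $i$, put sensor $n$ on channel $v_i^\star$. Fill the other channels using one of $K$ cyclic shifts of the other $N-1$ sensors, chosen uniformly. Any two shifts differ on each of these channels. Hence $F_j^{\{n\},\theta}=K^{-\theta}$ whenever $j$ is live and $v_i^\star\notin\mathcal O_j$.

If $|\mathcal G|<M$, then $K^{-2/s}\le\zeta$, so $\Lambda_{|\mathcal G|,D}(2/s)\le\lambda'$. Remark 1 gives the same bound for $|\mathcal G|\ge M$. This proves sufficiency.

Since $\mathbf M_{\rm off}\le\mathbf E(\mathbf v^\star)$ entrywise, $\lambda'\le\lambda_1$. Suppose that equality holds. The matrix defining $\lambda'$ then has an irreducible diagonal block with spectral radius $\lambda_1>\lambda_{\rm off}$. The difference $\mathbf E(\mathbf v^\star)-\mathbf M_{\rm off}$ cannot vanish on this block. Raising $\zeta$ to $1$ therefore strictly increases its Perron root, contradicting $\rho(\mathbf E(\mathbf v^\star))=\lambda_1$. The limit follows from $\zeta\to0$. ∎

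**Example 1.** Let $D=|\mathcal A|$ and let the channel states be i.i.d. With probability $p_0$ all channels are off. With probability $p_1$ exactly one, chosen uniformly, is on. Otherwise all are on. For $g\le M$,
$$\Lambda_{g,D}(\theta)=p_0+p_1(1-g/M)^{1+\theta}(N-g+1)^{-\theta}. \tag{5}$$
Indeed, for i.i.d. states (3) is the smallest attainable row sum. At least $M-g$ channels carry one of the $N-g+1$ symbols outside $\mathcal G$, counting the idle symbol. Jensen's inequality over the $M(N-g+1)$ channel–symbol pairs gives "$\ge$". Equality is attained by placing all of $\mathcal G$ on uniformly random channels and filling the rest with uniformly random distinct symbols.

(a) Take $N=3$ and two channels that drop packets independently with probability $0.1$. Then $p_0=0.01$, $p_1=0.18$, and (1) reads $\rho_{\max}^2<10$. If every $\mathbf A_n$ is a multiple of the $l\times l$ identity, (4) reads
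$$\rho_{\max}^2\big(0.01+0.09\cdot6^{-2/l}\big)<1 .$$
For scalar processes this is $\rho_{\max}^2<80$.

(b) Take $M=3$, $p_1=1$, and four scalar processes with $|A_1|\ge\dots\ge|A_4|$. Condition (1) reads $A_1^2<3/2$. For pairs of processes, the logarithm of the left side of (4) is affine in $2/s$, so it suffices to check $s=1,2$. Condition (4) becomes
$$A_1^2<54\quad\text{and}\quad|A_1A_2|<27 .$$
Neither inequality implies the other. □

**Remark 2.** Theorem 1 and Corollary 1 hold, with the same proofs, if idle channels are forbidden and $\mathcal A$ is reduced accordingly. In the channel model of [1], the estimator can then read $h(t)$ from the arrivals. The improvement in Corollary 1(c) therefore needs no channel sensing at the estimator.

### B. Proof of Necessity

#### 1) Policy Construction

Suppose that (4) fails at $(\mathcal G,s)$. Write $\alpha=\alpha_{\mathcal G}(s)$, $\theta=2/s$ and $F_j=F_j^{\mathcal G,\theta}$. Since $\Lambda_{g,D}\le1$, we have $\alpha\ge1$.

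Fix any policy with $D$ options. Following [1], we help the estimator by revealing the other processes. Let $\mathcal F_t^+$ be $\mathcal F_t$ enlarged by the entire state and measurement trajectories of all processes outside $\mathcal G$.

Let $Q^t$ be the conditional law of $\mathbf a(t)$ given $\mathcal F_t^+$. By Definition 1, $Q^t\in\mathcal Q_D$. Let $o(t)$ be the pattern in slot $t$, let $\chi_t$ indicate that it misses $\mathcal G$, and let $r_t=Q^t(o(t)|h(t))$. Define $R_1=1$ and
$$R_{t+1}=\max\{1,\ \alpha\chi_tr_t^\theta R_t\}.$$
Equivalently,
$$R_t=\max_{1\le k\le t}\ \prod_{i=k}^{t-1}\alpha\chi_ir_i^\theta . \tag{6}$$

#### 2) Analysis of the Average Cost

**Lemma 2.** *There is $c>0$ such that $\mathsf E\big[|\mathbf x(t)-\hat{\mathbf x}(t)|^2\,\big|\,\mathcal F_t^+\big]\ge cR_t$ for all $t$.*

*Proof.* Stack the processes in $\mathcal G$ into $\mathbf x_{\mathcal G}$, with matrices $\mathbf A,\mathbf W$ and dimension $l=l_{\mathcal G}$. Fix $k\le t$, put $m=t-k$, and consider the $k$th product in (6). We may assume that $\chi_k=\dots=\chi_{t-1}=1$.

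If $m<l$, the product is at most $\alpha^l$. The last noise term alone causes a conditional error of at least $\operatorname{Tr}\mathbf W>0$, which suffices. So let $m\ge l$.

Let $P_i$ be the conditional law of $\mathbf x_{\mathcal G}(t)$ given $\mathcal F_i^+$. When $\chi_i=1$, the estimates delivered in slot $i$ are already known, so the only new information is $(h(i),o(i))$. Given $\mathcal F_i^+$, the state $h(i)$ is independent of $(\mathbf a(i),\mathbf x_{\mathcal G}(t))$. Bayes' rule gives $P_{i+1}\le P_i/r_i$ as measures. Hence
$$P_t\le P_k\Big/\prod_{i=k}^{t-1}r_i. \tag{7}$$

The process noises at times $k-1,\dots,t-1$ are independent of $(\mathcal F_k^+,\mathbf x_{\mathcal G}(k-1))$. Thus $P_k$ is a mixture of translates of a Gaussian law with covariance $\boldsymbol\Sigma_m=\sum_{i=0}^m\mathbf A^i\mathbf W(\mathbf A^i)^\top$. By controllability, $\boldsymbol\Sigma_l\succeq c_0\mathbf I$ for some $c_0>0$. Therefore $\boldsymbol\Sigma_m$ is positive definite and
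$$\boldsymbol\Sigma_m\succeq c_0\mathbf A^{m-l}(\mathbf A^{m-l})^\top .$$

Let $\sigma_1^2\ge\dots\ge\sigma_l^2$ be the eigenvalues of $\boldsymbol\Sigma_m$. Weyl's inequality [17, Thm. 3.3.2] states that the product of the $j$ largest singular values of a matrix is at least the product of its $j$ largest eigenvalue moduli. So $\sigma_1\cdots\sigma_j\ge c_0^{j/2}(\mu_1\cdots\mu_j)^{m-l}$ for every $j$. Interpolating geometrically between $j=\lfloor s\rfloor$ and $j=\lceil s\rceil$, we find that every ball of radius $\varrho$ has $P_k$-probability at most
$$\prod_{i=1}^l\min\Big\{1,\frac{\varrho}{\sigma_i}\Big\}\le\frac{\varrho^s}{\sigma_1\cdots\sigma_{\lfloor s\rfloor}\sigma_{\lfloor s\rfloor+1}^{s-\lfloor s\rfloor}}\le\Big(\frac{\varrho^2}{c_0\alpha^{m-l}}\Big)^{s/2}.$$

Take $\varrho^2=\frac14c_0\alpha^{m-l}\prod_{i=k}^{t-1}r_i^\theta$. By (7), the ball of this radius around the estimate has $P_t$-probability at most $2^{-s}\le1/2$. The conditional error is therefore at least $\varrho^2/2$, which is $c_0\alpha^{-l}/8$ times the $k$th product in (6). ∎

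#### 3) Proof of Necessity

It remains to show that $\mathsf ER_t$ grows at least linearly. Apply Lemma 1 to the family in (3). Since $\alpha\Lambda_{g,D}(\theta)\ge1$, there is $\mathbf u\ge0$, $\mathbf u\ne0$, with
$$\Phi_i(Q):=\alpha\sum_jp_{ij}u_jF_j(Q)-u_i\ge0\quad\text{for all }i\text{ and }Q\in\mathcal Q_D.$$
Also define
$$\Gamma_i(Q)=\sum_jp_{ij}u_j\,Q\{\mathbf a:\mathbf a[j]\text{ does not miss }\mathcal G\}\ge0 .$$

Let $U_t=R_tu_{h(t-1)}$. We have $R_{t+1}\ge\alpha\chi_tr_t^\theta R_t+1-\chi_t$ and $R_t\ge1$. Hence, on the event $h(t-1)=i$,
$$\mathsf E[U_{t+1}|\mathcal F_t^+]-U_t\ge R_t\Phi_i(Q^t)+\Gamma_i(Q^t)\ge\Phi_i(Q^t)+\Gamma_i(Q^t)\ge0. \tag{8}$$
We claim that for some state $i^*$ the left side is at least a constant $c_1>0$.

*Case 1: $\mathbf u$ has a zero entry.* By irreducibility, some $i^*$ has $u_{i^*}=0$ and $c_1:=\sum_jp_{i^*j}u_j>0$. In this state $U_t=0$, and the claim follows from $R_{t+1}\ge1$.

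*Case 2: $\mathbf u>0$.* Choose a live state $j^*$, a channel $m\in\mathcal O_{j^*}$, a state $i^*$ with $p_{i^*j^*}>0$, and a sensor $n\in\mathcal G$. By compactness, it suffices to show that $\Gamma_{i^*}(Q)=0$ implies $\Phi_{i^*}(Q)>0$.

Suppose that $\Gamma_{i^*}(Q)=0$. Then each assignment in the support of $Q$ either omits $n$ or places it on a channel that is off in every successor of $i^*$. Modify each such assignment by putting $n$ on channel $m$ and moving the former content of $m$ to the former channel of $n$, if there was one. This gives a distribution $Q'\in\mathcal Q_D$.

For a successor $j$ of $i^*$ with $m\notin\mathcal O_j$, the patterns are unchanged. For a successor with $m\in\mathcal O_j$, such as $j^*$, we have $F_j(Q')=0<F_j(Q)$. Thus $\Phi_{i^*}(Q)>\Phi_{i^*}(Q')\ge0$, which proves the claim.

Summing (8) gives
$$\mathsf EU_t\ge c_1\sum_{k=1}^{t-1}\mathsf{Prob}[h(k-1)=i^*].$$
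The sum grows linearly because the chain is finite and irreducible. Since $U_t\le\|\mathbf u\|R_t$, Lemma 2 completes the proof of necessity and of the growth statement. ∎

### C. Proof of Sufficiency

Assume (4). If $\rho_{\max}<1$, the zero estimate has bounded error, so let $\rho_{\max}\ge1$.

For $D=1$, use the persistent serial policy of [1]. It serves the sensors in turn, each until delivery, on channel $v^\star_{h(t-1)}$. Choose $\gamma>\rho_{\max}^2$ with $\gamma\lambda_1<1$. Given the past, a service exceeds $k$ slots with probability at most $\|\mathbf E(\mathbf v^\star)^k\|$. The time $T$ between two completed services of a sensor consists of $N$ services, so $\mathsf E\gamma^T$ is uniformly bounded. Prediction from the last delivered estimate accumulates a cost of $O(\gamma^T)$ in that time. Hence $J<\infty$.

From now on, $D\ge2$.

#### 1) Policy Construction

Choose real coordinates in which each $\mathbf A_n$ is block diagonal and the eigenvalues within each block have a common modulus. Blocks of modulus below $1$ have bounded second moments, and we estimate them by zero.

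Let $\mathcal B$ be the set of remaining blocks of all processes. Block $b$ has dimension $d_b$, matrix $\tilde{\mathbf A}_b$ and modulus $\rho_b\ge1$. Let $\boldsymbol\xi_b(t)$ be its part of the local estimate, and put $d=\sum_bd_b$. Since the local errors have constant covariance, it suffices to track the $\boldsymbol\xi_b$.

For a probability vector $\boldsymbol\pi$ on $\mathcal B$, let $\theta(\boldsymbol\pi)=2\max_b\pi_b/d_b$.

**Lemma 3.** *There are $\delta\in(0,1/2)$ and finitely many triples $(\mathcal G,(Q_i)_i,\mathbf u)$ as follows. In each triple, $Q_i\in\mathcal Q_D$, every nonzero $Q_i(\mathbf a)$ is at least $2\delta$, and $\mathbf u\in[\delta,1]^{\bar M}$. Put $\ell_b=\log\rho_b+\delta$ and $\bar\ell(\boldsymbol\pi)=\sum_b\pi_b\ell_b$. For every $\boldsymbol\pi$, some triple satisfies:*

*(a) every process in $\mathcal G$ has a block with $\pi_b\ge\delta$;*

*(b) for every $i$ and every distribution $\hat Q$ with $\|\hat Q-Q_i\|\le\delta$,*
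$$e^{2\bar\ell(\boldsymbol\pi)}\sum_jp_{ij}u_jF_j^{\mathcal G,\theta(\boldsymbol\pi)}(\hat Q)\le(1-\delta)u_i .$$

*Proof.* See Appendix B. ∎

Let $\ell=\max_b\ell_b$. Applying (b) to a point mass on a block attaining $\ell$ gives $e^{2\ell}\mathbf M_{\rm off}\mathbf u\le(1-\delta)\mathbf u$. Hence $e^{2\ell+\delta}\lambda_{\rm off}<1$.

The probability that none of the next $k$ slots is live is at most $\|\mathbf M_{\rm off}^k\|$. By the strong Markov property, there is therefore $H\ge1$ such that the time $T_n$ needed to see $n$ live slots after any stopping time satisfies
$$\mathsf E\big[e^{(2\ell+\delta)T_n}\,\big|\,\text{past}\big]\le H^n. \tag{9}$$

The assignments $(1,\dots,M)$ and $(2,\dots,M+1)$ differ on every channel. The gateway can thus send an integer $n\ge0$ *in unary*: it uses the first assignment until $n$ live slots have passed, and then the second until one more has passed.

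The policy has three parameters, fixed later: integers $\nu\ge1/\delta$ and $\bar r\ge1$, and a real $\beta>0$. All ties are broken by fixed rules. The policy runs in cycles that start at times $1=t_1<t_2<\cdots$.

At the start of cycle $k$, both ends hold centers $\mathbf c_b$ and logarithmic radii $q_b\ge0$. These are all zero for $k=1$. Both ends compute
$$V(\mathbf q)=\frac1\beta\log\sum_bd_be^{\beta q_b},\qquad\pi_b=d_be^{\beta(q_b-V(\mathbf q))}.$$
They select a block $*$ with the largest $q_b$, and the first triple in Lemma 3 that fits $\boldsymbol\pi$. Write $\bar\ell=\bar\ell(\boldsymbol\pi)$ and $\theta=\theta(\boldsymbol\pi)$. Then
$$\theta=2\pi_*/d_*,\qquad q_*\le V(\mathbf q)\le q_*+\beta^{-1}\log d. \tag{10}$$

*Phase 1 (range).* The gateway sends in unary the least integer $\omega\ge0$ such that $\|\boldsymbol\xi_b(t_k)-\mathbf c_b\|\le e^{q_b+\omega}$ for all $b$. Let $\mathcal H_k=\sigma(\mathcal F_{t_k},\omega)$.

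*Phase 2 (list reduction).* The cube with center $\mathbf c_*$ and radius $e^{q_*+\omega}$ is cut into $\nu^{d_*}$ equal cubic cells. The *true cell* is the one containing $\boldsymbol\xi_*(t_k)$. Both ends keep a list of candidates, initially all the cells.

Consider a slot with list size $K$ and previous channel state $i$. Round each $KQ_i(\mathbf a)$ up or down to an integer $K_{\mathbf a}$, so that the sum is $K$. Put $\hat Q(\mathbf a)=K_{\mathbf a}/K$ and
$$\psi(\mathbf a)=\sum_jp_{ij}u_j\,\hat Q(\mathbf a[j]\,|\,j)^\theta\,\mathbb 1(\mathbf a[j]\text{ misses }\mathcal G).$$
Consider the maps $f$ from the list to $\mathcal A$ that take each value $\mathbf a$ exactly $K_{\mathbf a}$ times. Both ends select the map that minimizes the conditional expectation of $\psi(f(\text{true cell}))$. The conditioning is on $\mathcal H_k$ and on the channel states and patterns observed since $t_k$.

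The gateway uses the assignment $f(\text{true cell})$. Cells inconsistent with the observed pattern are then deleted from the list.

The phase stops after the first slot in which one of the following occurs, tested in this order:

- (i) a packet from $\mathcal G$ arrives;
- (ii) fewer than $1/\delta$ cells remain;
- (iii) the phase has lasted $\bar r$ slots.

*Phase 3 (completion).* In case (i) this phase is skipped. Otherwise the gateway sends in unary the position of the true cell in the remaining list. If $K$ cells remain, this takes at most $K$ live slots.

*Update.* Let $\tau=t_{k+1}-t_k$, and let primes denote values for the next cycle. In case (i), every block of a process in $\mathcal G$ whose packet has just arrived is *reset*:
$$\mathbf c_b'=\tilde{\mathbf A}_b\boldsymbol\xi_b(t_{k+1}-1),\qquad q_b'=0 .$$
For every block that is not reset,
$$\mathbf c_b'=\tilde{\mathbf A}_b^\tau\tilde{\mathbf c}_b,\qquad q_b'=\tilde q_b+\ell_b\tau .$$
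Here $(\tilde{\mathbf c}_b,\tilde q_b)=(\mathbf c_b,q_b+\omega)$, with one exception. After Phase 3, $\tilde{\mathbf c}_*$ is the center of the true cell and $\tilde q_*=\max\{0,q_*+\omega-\log\nu\}$.

At time $t_k+r$, for $0\le r<\tau$, the estimate of block $b$ is $\tilde{\mathbf A}_b^r\mathbf c_b$.

This policy is deterministic, and the estimator always knows the current phase. Phases 1 and 3 use two options, and Phase 2 uses the support of $Q_i$. The policy therefore has $D$ options.

#### 2) Analysis of the Average Cost

By (9),
$$\mathsf E\big[e^{(2\ell+\delta)\tau}\,\big|\,\mathcal H_k\big]\le C_1H^\omega,\qquad C_1=e^{(2\ell+\delta)\bar r}H^{1+\nu^d}. \tag{11}$$
Put $B=e^2H$, and let $X_k=e^{2V(\mathbf q)}B^\omega$, evaluated in cycle $k$.

**Lemma 4.** *There is $C_0$, independent of $k,\nu,\bar r,\beta$, such that in every cycle*
$$\mathsf EB^\omega\le C_0,\qquad\mathsf EX_{k+1}\le C_0\,\mathsf Ee^{2V(\mathbf q')}.$$
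*Moreover, the expected sum of squared block errors in cycle $k$ is at most $C\,\mathsf EX_k$, with $C$ independent of $k$.*

*Proof.* Choose $\kappa\ge1$ with $\|\tilde{\mathbf A}_b^r\|\le\kappa e^{\ell_br}$ for all $b$ and $r$. Let $\boldsymbol\eta$ stack the innovations in the block coordinates, and put
$$Y=\|\boldsymbol\eta(t_k+\tau)\|+\sum_{i\ge1}e^{-\delta i}\|\boldsymbol\eta(t_k+i)\| .$$
Since $\ell_b\ge\delta$, equation (2) gives
$$\|\boldsymbol\xi_b(t_k+r)-\tilde{\mathbf A}_b^r\boldsymbol\xi_b(t_k)\|\le\kappa e^{\ell_br}Y. \tag{12}$$

Let $\mathcal I_k$ consist of the gateway's information at time $t_k$ and the entire channel path. The assignments in cycle $k$ do not use estimates produced after $t_k$. Hence $\tau$ and $\mathbf q'$ are $\mathcal I_k$-measurable, as are $\mathbf q$ and $\omega$. The innovations after $t_k$ are i.i.d. Gaussian and independent of $\mathcal I_k$. By Minkowski's inequality, each conditional moment of $Y$ given $\mathcal I_k$ is bounded by a constant independent of $k,\nu,\bar r,\beta$.

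A block that is not reset has $\|\boldsymbol\xi_b(t_k)-\tilde{\mathbf c}_b\|\le e^{\tilde q_b}$ and $\tilde q_b\ge0$. By (12),
$$\|\boldsymbol\xi_b(t_{k+1})-\mathbf c_b'\|\le\kappa(1+Y)e^{q_b'}.$$
For a reset block, the left side is at most $\|\boldsymbol\eta(t_{k+1})\|$, so the same bound holds. Thus $e^{\omega'}\le e\kappa(1+Y)$, and $\mathsf E[B^{\omega'}|\mathcal I_k]\le C_0$. This proves both inequalities, after enlarging $C_0$ to cover the first cycle, in which the $\boldsymbol\xi_b(1)$ are Gaussian.

By (10) and (12), each block error at time $t_k+r$ has norm at most $\kappa(1+Y)e^{\ell r+V(\mathbf q)+\omega}$. The sum of squares over the cycle is at most a constant times $(1+Y)^2e^{2\ell\tau+2V(\mathbf q)+2\omega}$. Conditioning on $\mathcal I_k$ and then using (11) proves the last claim. ∎

**Lemma 5.** *For every $\epsilon>0$, the parameters $\nu,\bar r,\beta$ can be chosen so that, for some $C_2$ and all $k$,*
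$$\mathsf E\big[e^{2V(\mathbf q')}\,\big|\,\mathcal H_k\big]\le4\epsilon X_k+C_2B^\omega .$$

*Proof.* Let $\mathcal E$ be the event that Phase 2 ends in case (ii) or (iii), and let $\tau_2$ be the length of that phase.

*Step 1: a supermartingale for Phase 2.* While the phase runs, $K\ge1/\delta$, so $\|\hat Q-Q_i\|\le\delta$. Under a uniformly random admissible map $f$, the image of each cell has law $\hat Q$. The minimizing map therefore achieves a conditional expectation of at most
$$\sum_{\mathbf a}\hat Q(\mathbf a)\psi(\mathbf a)=\sum_jp_{ij}u_jF_j^{\mathcal G,\theta}(\hat Q).$$
When pattern $o$ is seen in state $j$, the list size is multiplied by exactly $\hat Q(o|j)$.

After $r$ slots of the phase, let $K_r$ be the list size and $i_r$ the latest channel state. Let $I_r$ indicate that all $r$ patterns have missed $\mathcal G$. By Lemma 3(b),
$$S_r=(1-\delta)^{-r}e^{2\bar\ell r}K_r^\theta u_{i_r}I_r,$$
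stopped at $\tau_2$, is a supermartingale for the information used to select $f$.

By (10), $S_0\le\nu^{d_*\theta}=\nu^{2\pi_*}$. Also $K_r\ge1$ and $u_{i_r}\ge\delta$. Conditionally on $\mathcal H_k$ and the channel states of Phase 1, it follows that
$$\mathsf E\big[(1-\delta)^{-\tau_2}e^{2\bar\ell\tau_2}\mathbb 1_{\mathcal E}\big]\le\nu^{2\pi_*}/\delta. \tag{13}$$

*Step 2: choice of $\nu$ and $\bar r$.* Every nonzero $\hat Q(\mathbf a)$ is at least $\delta$, so $K_{r+1}\ge\delta K_r$. In case (ii) this forces
$$\tau_2\ge r_\nu:=\frac{\log\nu}{\log(1/\delta)}-1,$$
and Phase 3 needs fewer than $1/\delta$ live slots. In case (iii), $\tau_2=\bar r$ and Phase 3 needs at most $\nu^d$ live slots.

Applying (9) to Phases 1 and 3, and (13) to Phase 2, gives
$$\mathsf E\big[e^{2\bar\ell\tau}\nu^{-2\pi_*}\mathbb 1_{\mathcal E}\,\big|\,\mathcal H_k\big]\le\frac{H^{\omega+1}}{\delta}\max\Big\{(1-\delta)^{r_\nu}H^{1/\delta},\ (1-\delta)^{\bar r}H^{\nu^d}\Big\}.$$
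Choose first $\nu$ and then $\bar r$ so large that
$$\mathsf E\big[e^{2\bar\ell\tau}\nu^{-2\pi_*}\mathbb 1_{\mathcal E}\,\big|\,\mathcal H_k\big]\le\epsilon H^\omega. \tag{14}$$

*Step 3: choice of $\beta$.* Take $\bar\tau$ with $C_1e^{-\delta\bar\tau}\le\epsilon$. By (11),
$$\mathsf E\big[e^{2\ell\tau}\mathbb 1(\tau>\bar\tau)\,\big|\,\mathcal H_k\big]\le\epsilon H^\omega. \tag{15}$$
None of the choices so far depends on $\beta$. Take $\beta$ so small that
$$e^{\beta(\ell\bar\tau+\log\nu)^2/4}\le2,\qquad e^{2\ell\bar\tau-\delta/\beta}\le\epsilon. \tag{16}$$

*Step 4: the drift.* Put $V_0=\log\nu+\beta^{-1}\log(2d/\delta)$ and $\Delta=V(\mathbf q')-V(\mathbf q)-\omega$. Since $q_b'\le q_b+\omega+\ell\tau$ for every $b$, we always have $\Delta\le\ell\tau$. If $V(\mathbf q)<V_0$, then (11) gives the claim with $C_2=C_1e^{2V_0}$.

Now let $V(\mathbf q)\ge V_0$. Then $q_*\ge\log\nu$ by (10), and $d\le\frac\delta2e^{\beta V(\mathbf q)}$. We split $\mathsf E[e^{2\Delta}|\mathcal H_k]$ into three parts.

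First, the event $\tau>\bar\tau$ contributes at most $\epsilon H^\omega$, by (15).

Second, on $\mathcal E\cap\{\tau\le\bar\tau\}$,
$$\Delta=\frac1\beta\log\sum_b\pi_be^{\beta\Delta_b},\qquad\Delta_b=\ell_b\tau-\mathbb 1(b=*)\log\nu .$$
Hoeffding's lemma [18] states that $\log\mathsf Ee^{\beta Z}\le\beta\,\mathsf EZ+\beta^2w^2/8$ when $Z$ lies in an interval of length $w$. Apply it to the distribution $\boldsymbol\pi$ with $w=\ell\bar\tau+\log\nu$. With (16), it gives $e^{2\Delta}\le2e^{2\bar\ell\tau}\nu^{-2\pi_*}$. By (14), this part contributes at most $2\epsilon H^\omega$.

Third, in case (i), Lemma 3(a) shows that a block with $\pi_b\ge\delta$ is reset. Hence
$$e^{\beta V(\mathbf q')}\le(1-\delta)e^{\beta(V(\mathbf q)+\omega+\ell\tau)}+d\le(1-\delta/2)e^{\beta(V(\mathbf q)+\omega+\ell\tau)}.$$
So $2\Delta\le2\ell\tau-\delta/\beta$. By (16), the part of case (i) with $\tau\le\bar\tau$ contributes at most $\epsilon$.

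Altogether $\mathsf E[e^{2\Delta}|\mathcal H_k]\le4\epsilon H^\omega$. Multiplying by $e^{2V(\mathbf q)+2\omega}$ proves the lemma. ∎

#### 3) Proof of Sufficiency

The constant $C_0$ does not depend on the policy parameters, so we may take $\epsilon=1/(8C_0)$. Lemmas 4 and 5 then give
$$\mathsf EX_{k+1}\le\tfrac12\mathsf EX_k+C_2C_0^2 .$$
Since $\mathsf EX_1<\infty$, we have $\sup_k\mathsf EX_k<\infty$. By Lemma 4, the expected cost of a cycle is bounded uniformly in $k$.

Every cycle lasts at least one slot, so the first $T$ slots lie within the first $T$ cycles. Their expected total cost is $O(T)$, and $J<\infty$. This completes the proof of Theorem 1. ∎

**Remark 3.** The policy is designed only to establish stability. It evaluates conditional probabilities and ignores many delivered packets, and we make no claim about its complexity or the size of $J$.

## IV. Conclusions

For independent linear Gaussian processes served by one gateway over on/off Markov channels, with the previous channel state known at both ends, we have determined exactly when a causal schedule can stabilize remote estimation. The condition of [1] is the case of one option per slot. Whenever $\lambda_\infty>\lambda_{\rm off}$, a binary data-dependent choice already stabilizes systems that no data-blind schedule can. The corresponding questions for hidden channel states and for several gateways are not addressed here.

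## Appendix

### A. Proof of Lemma 1

Add $\epsilon>0$ to every entry of every matrix in $\mathcal R$. Choose a matrix of least spectral radius in the perturbed family. Let $\lambda_\epsilon\ge\lambda$ be its Perron root and $\mathbf u_\epsilon>0$ its Perron vector, with $\|\mathbf u_\epsilon\|=1$.

Suppose that an admissible perturbed $i$th row $\mathbf r$ had $\mathbf r\mathbf u_\epsilon<\lambda_\epsilon u_{\epsilon,i}$. Substituting it gives a positive matrix $\mathbf E'$ in the perturbed family with $\mathbf E'\mathbf u_\epsilon\le\lambda_\epsilon\mathbf u_\epsilon$, strictly in one entry. Multiplying by the positive left Perron vector of $\mathbf E'$ gives $\rho(\mathbf E')<\lambda_\epsilon$, a contradiction.

So every perturbed matrix maps $\mathbf u_\epsilon$ to a vector that is at least $\lambda\mathbf u_\epsilon$. Any limit point of $\mathbf u_\epsilon$ as $\epsilon\to0$ is the required vector. ∎

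### B. Proof of Lemma 3

Fix a probability vector $\boldsymbol\pi^0$. Let $\mathcal G$ be the set of processes that have a block in its support, and let $s=2/\theta(\boldsymbol\pi^0)$.

Give each eigenvalue in block $b$ the weight $\pi_b^0/d_b$. These weights sum to one, vanish outside $\mathcal G$, and have maximum $1/s$. Hence $1\le s\le l_{\mathcal G}$. Among weights bounded by $1/s$, the weighted geometric mean of the moduli is largest when the largest moduli receive full weight first. Therefore
$$\prod_b\rho_b^{2\pi_b^0}\le\alpha_{\mathcal G}(s).$$

Let $(Q_i)_i$ attain the minimum in (3) at $\theta=2/s$. By (4), the nonnegative matrix
$$\mathbf T=\Big(\prod_b\rho_b^{2\pi_b^0}\Big)\big[p_{ij}F_j^{\mathcal G,2/s}(Q_i)\big]_{i,j}$$
has spectral radius below one. Let $\mathbf u$ be $\sum_{k\ge0}\mathbf T^k(1,\dots,1)^\top$, scaled so that $\|\mathbf u\|=1$. Then $\mathbf u>0$ and $\mathbf T\mathbf u<\mathbf u$.

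The left side of (b) is jointly continuous in $(\boldsymbol\pi,\hat Q,\delta)$. So, for a sufficiently small $\delta>0$, this triple meets all the requirements of the lemma for every $\boldsymbol\pi$ in a neighborhood of $\boldsymbol\pi^0$. The requirements remain true when $\delta$ is decreased. Finitely many such neighborhoods cover the simplex, and we take the smallest of their values of $\delta$. ∎
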